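# How far can landmark design go? Saturation on the manifold and all-order accuracy off it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roseland, introduced by Shen and Wu, embeds a dataset by diffusing through $m$ landmarks. We study how accurate it can be made by designing the landmarks. The kernel is Gaussian with small bandwidth $\epsilon$, and the data have a smooth positive density on a closed connected smooth $d$-manifold in Euclidean space.

For every such manifold and every density but at most one, all weighted landmark sets *on the manifold* leave an error of at least $c(\epsilon+m^{-2/d})$ in a fixed number of leading eigenfunctions, even with unlimited data.

Landmarks *slightly off the manifold* remove this barrier when the embedding is free in the sense of Nash, which a fixed isometric feature map always ensures. About $\epsilon^{-d/2}$ positively weighted landmarks, up to logarithms, make the transition kernel agree with an explicit function of the Laplace–Beltrami operator to every order in $\epsilon$. The leading eigenfunctions and recalibrated eigenvalues then converge faster than every power of $m$. With $n$ samples, $n^\beta$ landmarks give the $L^\infty$ rate $n^{-1/2+\alpha}$ for any $\alpha,\beta>0$. Like the design rule of Shen and Wu, our design depends on the manifold and the density.

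*Keywords:* diffusion maps, Roseland, landmark design, saturation, free embedding.

## 1. Introduction

Spectral embeddings such as the diffusion map (DM) [6] describe a point cloud by approximate eigenfunctions of the Laplace–Beltrami operator $\Delta$. For large $n$, the $n\times n$ affinity matrix is too expensive. Roseland [16] replaces it by the $n\times m$ matrix of affinities between the data and a landmark set.

The landmarks influence the limit. Shen and Wu showed that if the data have density $p$ and the landmarks are drawn on the manifold with density proportional to $p^{-2}$, then Roseland recovers $\Delta$. Their $L^\infty$ bound for eigenfunctions is $\epsilon^{1/2}+m^{-1/2}\epsilon^{-2d-3/2}$, up to logarithms. They argued that the size of the landmark set controls the rate, and they left both the optimal rate and the design problem open.

We ask what an arbitrary design can achieve. The answer depends on whether the landmarks have to lie on the manifold.

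### 1.1. Related work – landmarks

Landmark diffusion has been extended to sensor fusion [21] and to vector diffusion maps [17]. These papers introduce normalizations that remove sampling densities from the limiting operator. As in [16], their landmarks are sampled on the manifold and the limit is identified to leading order. Landmark selection for Nyström-type approximation is studied in [3, 15]. There the target is a given kernel matrix or kernel operator, so the bias of that kernel is not at issue.

### 1.2. Related work – convergence rates

For graph Laplacians on curved manifolds, recent analyses have a bias of order $\epsilon$ [1, 5, 7]. In particular, [7] obtains the rate $n^{-2/(d+4)}$, up to logarithms, and a minimax lower bound of that order for $C^2$ densities. On flat tori, Wormell and Reich [20] reduce the bias to order $\epsilon^2$ by Sinkhorn normalization, with a weighted Laplacian as the limit. We know of no earlier all-order result for landmark diffusion, and no lower bound that covers all designs on the manifold.

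The closest ideas come from density estimation. There, a positive kernel can reach high order if one moves its centers [9] or corrects the mixing measure in advance [11]. Our target is a function of two points, while a design is a measure in one variable. The geometry of the embedding decides whether that is enough.

### 1.3. Our contribution

Theorem 1 is a lower bound for all designs on the manifold, including data-dependent ones. It holds for small bandwidths and excludes at most one density per manifold.

Theorem 2 constructs, for free embeddings, designs off the manifold that are accurate to all orders. Their size is optimal up to logarithms, and Proposition 1 shows that this theorem fails for every embedding that is not free. Theorem 3 and Corollary 1 give the spectral consequences. The embedding algorithm is unchanged, and all affinities remain positive.

### 1.4. Organization of the paper

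Section 2 recalls Roseland. Section 3 states the results, Section 4 gives an example, and Section 5 discusses limitations. The proofs are in Appendices A–D.

## 2. Roseland with a designed landmark set

Let $M\subset\mathbb R^D$ be the data manifold. Throughout, we set
$$s=\epsilon/2,\qquad h=\sqrt s,\qquad K(x,y)=e^{-|x-y|^2/\epsilon}.$$

A *design* is a nonzero finite positive measure $\nu$ with compact support in $\mathbb R^D$. Its number of landmarks $m\le\infty$ is the cardinality of its support. A *data measure* is a probability measure $\mu$ on $M$. Define
$$k_\nu(x,x')=\int K(x,y)K(x',y)\,d\nu(y),\qquad \deg(x)=\int k_\nu(x,x')\,d\mu(x'),$$
$$Tf(x)=\frac1{\deg(x)}\int k_\nu(x,x')f(x')\,d\mu(x'),\qquad f\in C(M).$$
Let $1=\tau_0\ge\tau_1\ge\dots\ge0$ be the eigenvalues of $T$, padded with zeros if the rank is finite.

When $\mu=\mu_n$ is the empirical measure and $\nu=\sum_k\delta_{y_k}$, this is Roseland. The $\tau_j$ are its squared singular values, and the eigenfunctions of $T$ extend its eigenvectors to $M$ [16, Proposition 1].

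Weights do not require a different algorithm. Given $\nu=\sum_k w_k\delta_{y_k}$, rescale so that $w_k\le1$, which leaves $T$ unchanged. Append the coordinate $0$ to the data and the coordinate $\sqrt{s\log(1/w_k)}$ to $y_k$. Unweighted Roseland in $\mathbb R^{D+1}$ then has the same operator $T$.

## 3. The limits of landmark design under the manifold setup

### 3.1. Manifold model

We assume that $M$ is a closed connected $C^\infty$ submanifold of dimension $d\ge1$, and that $p$ is a positive $C^\infty$ probability density on $M$. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\le\cdots$. Constants may depend on $M$, $p$ and other fixed parameters, but never on $\epsilon$, $\mu$ or $\nu$. We write $O(\epsilon^\infty)$ for a quantity that is $O(\epsilon^N)$ for every $N$.

The quality of the data is measured by
$$\gamma(\mu)=\sup\Big\{\Big|\int f\,d\mu-\int fp\,dV\Big|:\ \|f\|_{C^d}\le1\Big\}.$$
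Unlimited data means $\mu=p\,dV$, so that $\gamma=0$. For $n\ge2$ i.i.d. samples (see Appendix A),
$$\gamma(\mu_n)\le C\sqrt{\log n/n}\quad\text{with probability at least }1-n^{-2}.\tag{1}$$

**Definition 1.** The eigenfunction error is
$$\operatorname{Err}_J=\inf\ \max_{0\le j\le J}\|\phi_j-u_j\|_{L^\infty(M)}.$$
The infimum is over all $\phi_j$ with $T\phi_j=\tau_j\phi_j$, with any scaling, and all $L^2(dV)$-orthonormal $u_j$ with $-\Delta u_j=\lambda_ju_j$.

Let $\mathrm{II}$ be the second fundamental form, and let $B(v,v)=\sum_i|\mathrm{II}(v,e_i)|^2$ for an orthonormal tangent basis $(e_i)$.

**Definition 2.** The *bias tensor* is $S=\frac12B+\nabla^2\log p$. It is *Killing* if $(\nabla_vS)(v,v)=0$ for all tangent vectors $v$.

**Definition 3** (Nash [13]). $M$ is *free* if $\mathrm{II}_z:\operatorname{Sym}^2T_zM\to N_zM$ is injective for every $z\in M$. Equivalently, affine functions on $\mathbb R^D$ realize every 2-jet at every point of $M$.

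### 3.2. Landmarks on the manifold

**Theorem 1 (Saturation).** *Suppose that $S$ is not Killing. There are $J\in\mathbb N$ and $c,C,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$, every data measure $\mu$, and every design supported on $M$ with $m\le\infty$ landmarks,*
$$\operatorname{Err}_J\ \ge\ c\,(\epsilon+m^{-2/d})-C\gamma(\mu)^{1/(d+3)}.$$

The proof is in Appendix B.

**Remark 1.** On any given $M$, the hypothesis fails for at most one density. Indeed, if it fails for $p$ and $\tilde p$, then $\nabla^2\log(p/\tilde p)$ is Killing. The bounded function $\log(p/\tilde p)$ is therefore a polynomial of degree at most two along every geodesic, and hence constant.

### 3.3. Landmarks off the manifold

For $a>0$, set
$$g_s(\lambda)=(1+as^2\lambda)^{-1/(as)},$$
and let $\mathcal H_s(x,x')$ be the kernel of $g_s(-\Delta)$ with respect to $dV$. This is a Matérn kernel [4] of large order. It is intrinsic and does not involve $p$. Its eigenfunctions are exactly those of $\Delta$, in the same order.

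**Theorem 2 (All-order design).** *Suppose that $M$ is free. There is $a_0=a_0(M)>0$ with the following property. For every $a\ge a_0$ and every $p$, there are designs $\nu_\epsilon$, defined for all small $\epsilon$, such that:*

1. *$\nu_\epsilon$ has at most $\epsilon^{-d/2}\log^{3D}(1/\epsilon)$ landmarks;*
2. *every landmark is within $\sqrt\epsilon\,\log^2(1/\epsilon)$ of $M$;*
3. *uniformly on $M\times M$,*
$$p(x)\,k_{\nu_\epsilon}(x,x')\,p(x')=\mathcal H_s(x,x')+O(\epsilon^\infty).\tag{2}$$

*In particular, for $\mu=p\,dV$, the transition density of $T$ with respect to $dV$ is $\mathcal H_s+O(\epsilon^\infty)$.*

**Proposition 1 (Freeness is necessary).** *Suppose that $M$ is not free, and let $a>0$. There is a density $p$ for which no family of designs in a fixed bounded set gives $T$, with $\mu=p\,dV$, the transition density $\mathcal H_s+O(\epsilon^9)$.*

Both statements are proved in Appendix C.

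**Remark 2.** The landmark count is optimal up to logarithms. By Weyl's law and $g_s(\lambda)\ge e^{-s\lambda}$, the operator $\mathcal H_s$ has at least $c\epsilon^{-d/2}$ eigenvalues above $1/2$. The left side of (2) has rank at most $m$.

**Remark 3.** A curve is free when its curvature never vanishes, and generic embeddings are free when $D\ge d(d+5)/2$ [8].

Moreover, one fixed feature map makes every $M\subset\mathbb R^D$ free without changing its metric. Let $\xi_i$ run over the vectors $e_k$ and $e_k\pm e_l$ ($k<l$), each divided by $\sqrt{4D-2}$, and consider
$$x\mapsto\big(x/\sqrt2,\ (\cos\langle\xi_i,x\rangle,\ \sin\langle\xi_i,x\rangle)_i\big).$$
This is an isometric embedding because $\sum_i\xi_i\xi_i^\top=I/2$. Affine functions of the features realize all 2-jets because the matrices $\xi_i\xi_i^\top$ span the symmetric matrices.

### 3.4. Spectral convergence

We read off eigenvalues by inverting $g_s$:
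$$\hat\lambda_j=\frac{\tau_j^{-as}-1}{as^2}.$$

**Theorem 3 (Spectral convergence).** *Let $M$ be free, and use the designs of Theorem 2. There is $\kappa=\kappa(d)$ such that, for all fixed $J$ and $N$, all small $\epsilon$, and all data measures with $\gamma(\mu)\le\epsilon^\kappa$,*
$$\operatorname{Err}_J+\max_{j\le J}|\hat\lambda_j-\lambda_j|\le C\big(\epsilon^N+\epsilon^{-\kappa}\gamma(\mu)\big).$$

The proof is in Appendix D. It uses the normalization $\int\phi_j^2\deg\,d\mu=1$, which is that of Roseland up to a common factor. The eigenvalues need not be simple.

**Corollary 1 (Separation).**

1. *Let $M$ be free, $\mu=p\,dV$, and $J$ fixed. With at most $m$ landmarks, the error in Theorem 3 can be made $O(m^{-N})$ for every $N$.*
2. *Let $M$ be free, $\mu=\mu_n$, and fix $J$ and $\alpha,\beta>0$. For large $n$, there are a bandwidth and a design with at most $n^\beta$ landmarks for which this error is at most $n^{-1/2+\alpha}$, with probability at least $1-n^{-2}$.*
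3. *Suppose that $S$ is not Killing, $\mu=\mu_n$, and $0<\beta<d/(4d+12)$. Take $J$ and $\epsilon_0$ from Theorem 1. For large $n$, with probability at least $1-n^{-2}$, all designs on $M$ with at most $n^\beta$ landmarks and all $\epsilon\le\epsilon_0$ simultaneously satisfy $\operatorname{Err}_J\ge cn^{-2\beta/d}$.*

*Proof.* For part 1, take $\epsilon=m^{-1/d}$. For part 2, use (1) and take $\epsilon=n^{-b}$, where $b>0$ satisfies $bd<2\beta$ and $b\kappa<\min(\alpha,1/2)$. Part 3 follows from Theorem 1 and (1), since $2\beta/d<1/(2d+6)$. ∎

### 3.5. Idea of the proofs

Write $\bar x=(x+x')/2$. Shen and Wu observed that
$$K(x,y)K(x',y)=e^{-|x-x'|^2/4s}\,e^{-|\bar x-y|^2/s}.\tag{3}$$
A design can therefore only multiply a fixed Gaussian by a function of the midpoint $\bar x$.

For a short chord $v$, the midpoint lies off $M$ by about $\frac18\mathrm{II}(v,v)$. If $M$ is free, this displacement determines $v\otimes v$. A function of the midpoint can then imitate any smooth symmetric function of $(x,x')$ near the diagonal.

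Positivity of $\nu$ imposes a convexity condition on that function. Passing from the heat kernel to $\mathcal H_s$ adds $a|v|^4/(32s)$ to the exponent. Since $|v|^4=|v\otimes v|^2$, this term supplies the required convexity.

Landmarks on $M$ cannot control the normal directions in this way. We show that a very accurate design on $M$ can change the first correction to $\Delta$ only by a drift, and a drift cannot cancel $S$.

## 4. An example on the circle

Let $M$ be the unit circle and $p(x)\propto e^{\langle\mathbf b,x\rangle}$ with $\mathbf b\ne0$. Then $S=\frac12-\langle\mathbf b,x\rangle$ is not constant, so Theorem 1 applies. With unlimited data and small $\epsilon$, every design on the circle has error at least $c(\epsilon+m^{-2})$.

Now take points $z_k$ on the circle with the weights $p(z_k)^{-2}$ suggested by [16], and translate them to $y_k=z_k-s\mathbf b$. Expanding the square gives
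$$p(x)K(x,y_k)=e^{-s|\mathbf b|^2/2}\,p(z_k)K(x,z_k).$$
Hence $T$ is exactly the operator for *uniform* data and the unweighted landmarks $z_k$. A translation of size $\epsilon|\mathbf b|/2$ removes the influence of the density completely.

## 5. Discussion and conclusion

Outside the exceptional case of Remark 1, landmarks on the manifold force a bias of order $\epsilon$ and a rate in $m$ that deteriorates with $d$. On a free manifold, neither restriction applies to Roseland with general landmarks.

Theorem 2 describes what the algorithm can achieve with a well-chosen design. It does not provide an estimator that works without prior knowledge. The design uses no eigenfunctions, but it does use local expansions of $M$ and $p$. For this reason Corollary 1 does not conflict with the minimax bound of [7]. Theorem 1 grants the designer the same knowledge, so the separation is due only to the location of the landmarks.

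The results are asymptotic and concern noiseless data, and we have not optimized the constants. Learning such designs from the sample remains open.

## Appendix A. Technical background

Let $r=r(x,x')$ denote geodesic distance. We use the following standard facts.

**Heat kernel** [14, Chapter 3]. The kernel $H_t$ of $e^{t\Delta}$ satisfies $0<H_t\le C(1+t^{-d/2})$. For small $r_0>0$, we have $H_t=O(t^\infty)$ uniformly on $r\ge r_0$ as $t\to0$. On $r\le r_0$, for every $L$,
$$H_t=(4\pi t)^{-d/2}e^{-r^2/4t}\sum_{i\le L}t^iU_i+O(t^{L+1-d/2}).\tag{4}$$
The $U_i$ are smooth and symmetric, and $U_0(y,\exp_yv)=1+\frac1{12}\operatorname{Ric}(v,v)+O(|v|^3)$.

**Chords and curvature.** We have $|\exp_yv-y|^2=|v|^2-\frac1{12}|\mathrm{II}(v,v)|^2+O(|v|^5)$. The Gauss equation gives $\operatorname{Ric}=\langle\operatorname{tr}\mathrm{II},\mathrm{II}\rangle-B$.

**Laplace's method** [19]. Let $f$ and $b$ be smooth on a compact $k$-manifold and depend smoothly on a parameter in a compact set. Suppose that $f$ always has a unique minimum point, which is interior and nondegenerate. Then, uniformly in the parameter,
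$$\int e^{-f/s}b=s^{k/2}e^{-\min f/s}\Big(\sum_{i\le L}s^ib_i+O(s^{L+1})\Big).$$
The $b_i$ are smooth in the parameter, and $b_0>0$ if $b>0$.

**Tchakaloff's theorem** [2]. A finite positive measure with bounded support in $\mathbb R^D$ has the same moments of degree at most $L$ as some positive measure on at most $\binom{L+D}{D}$ points of its support.

**Proof of (1).** We have continuous inclusions $C^d(M)\subset W^{d,2}(M)\subset C(M)$. Thus the $\delta_{x_i}$ are bounded i.i.d. vectors in the Hilbert space dual to $W^{d,2}$, and $\gamma(\mu_n)\le C\|\mu_n-p\,dV\|$ in that space. This norm has mean at most $Cn^{-1/2}$ and changes by at most $C/n$ when one sample changes. McDiarmid's inequality gives (1). ∎

## Appendix B. Proof of Theorem 1 – saturation

For $y\in M$, define probability measures on $M$ by
$$\pi_y(dx)\propto K(x,y)\,\mu(dx),\qquad \omega(dy)\propto\Big(\int K(x,y)\,d\mu(x)\Big)^2\nu(dy),\qquad \pi=\int\pi_y\,d\omega(y).$$
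Write $\pi_yf=\int f\,d\pi_y$. By the definition of $T$, the value $Tf(x)$ is an average of $\pi_yf$ over $y\in\operatorname{supp}\nu$, and
$$\int f_1\,Tf_2\,d\pi=\int(\pi_yf_1)(\pi_yf_2)\,d\omega(y).\tag{5}$$
This is the usual structure of a two-block Gibbs sampler [12]. In particular, $T$ is self-adjoint on $L^2(\pi)$. The design enters (5) only through $\omega$.

### B.1. The expansion at one landmark

Put $\ell=\log p$, $\bar\gamma=\gamma(\mu)^{1/(d+3)}$ and $k_0=\max(6,d)$. We write $\equiv$ for equality modulo differential operators of order at most one. A colon denotes contraction of tensors.

**Lemma 1.** *There is $s_0>0$ such that, for $\bar\gamma\le s\le s_0$ and uniformly in $y\in M$,*
$$\pi_yf=(f+sA_1f+s^2A_2f)(y)+O(s^3\|f\|_{C^{k_0}}).\tag{6}$$
*Here $A_1=\frac12\Delta+\nabla\ell\cdot\nabla$, $A_2\equiv\frac12A_1^2+\frac14B:\nabla^2$, and $A_21=0$. Moreover, for all $s\le s_0$ and all $\mu$,*
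$$\pi_y|\cdot-y|^2\le C(s+\bar\gamma).\tag{7}$$

*Proof.* Let $G_sf(y)=(2\pi s)^{-d/2}\int K(x,y)f(x)\,dV(x)$. Substitute $x=\exp_y(h\xi)$ and use Appendix A. The kernel of $G_s-e^{s\Delta/2}$, times $dV$, is the standard Gaussian measure in $\xi$ multiplied by an expansion $\sum_{k\ge2}h^kW_k(\xi)$. Each $W_k$ is a polynomial with the parity of $k$, and
$$W_2=\tfrac1{24}|\mathrm{II}(\xi,\xi)|^2-\tfrac1{12}\operatorname{Ric}(\xi,\xi)-\tfrac12U_1(y,y).$$

Let $q=\mathbb EW_2$. Gaussian integration by parts and the Gauss equation give
$$\mathbb E[W_2\,\xi\otimes\xi]-qI=\mathbb E\nabla^2W_2=\tfrac16\langle\operatorname{tr}\mathrm{II},\mathrm{II}\rangle+\tfrac13B-\tfrac16\operatorname{Ric}=\tfrac12B.$$
Now expand $f$ by Taylor's formula. Odd powers of $h$ integrate to zero, so
$$G_sf=f+s(\tfrac12\Delta+q)f+s^2G^{(2)}f+O(s^3\|f\|_{C^6}),\qquad G^{(2)}\equiv\tfrac18\Delta^2+\tfrac q2\Delta+\tfrac14B:\nabla^2 .$$

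For $\mu=p\,dV$ we have $\pi_yf=G_s(pf)/G_sp$. Up to terms of order at most one in $f$,
$$\Delta^2(pf)=p\Delta^2f+4\nabla p\cdot\nabla\Delta f+2\Delta p\,\Delta f+4\nabla^2p:\nabla^2f.$$
Dividing the two expansions gives (6), with the stated $A_1$ and with
$$A_2\equiv\tfrac18\Delta^2+\tfrac12\nabla\ell\cdot\nabla\Delta+\Big(\frac{\nabla^2p}{2p}+\frac B4\Big):\nabla^2\equiv\tfrac12A_1^2+\tfrac14B:\nabla^2 .$$
The last step uses $[\Delta,\nabla\ell\cdot\nabla]\equiv2\nabla^2\ell:\nabla^2$.

For general $\mu$, note that $\|s^{-d/2}K(\cdot,y)f\|_{C^d}\le Cs^{-d}\|f\|_{C^d}$. If $\bar\gamma\le s$, replacing $p\,dV$ by $\mu$ therefore changes $\pi_yf$ by $O(s^3\|f\|_{C^d})$. This proves (6), and hence (7) when $\bar\gamma\le s$.

The left side of (7) is nondecreasing in $s$, because its derivative is a variance divided by $2s^2$. This covers the case $s<\bar\gamma\le s_0$. The case $\bar\gamma>s_0$ is trivial. ∎

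**Lemma 2.** *Let $u$ be a unit eigenfunction with $-\Delta u=\lambda u$. For $\bar\gamma\le s\le s_0$,*
$$(\pi_yu)(\pi_yf)-e^{-s\lambda}\pi_y(uf)=\big(-s\operatorname{div}(f\nabla u)+s^2\mathcal R_\lambda(u,f)\big)(y)+O(s^3\|f\|_{C^{k_0}}),$$
*where $\mathcal R_\lambda$ is a bilinear differential expression. There is a smooth vector field $b_0$, independent of $u$ and $\lambda$, such that*
$$\int\mathcal R_\lambda(u,f)\,dV=\int f\,\mathcal Pu\,dV,\qquad \mathcal P=S:\nabla^2+b_0\cdot\nabla .$$

*Proof.* The expansion follows from (6), with
$$\mathcal R_\lambda(u,f)=fA_2u+uA_2f+(A_1u)(A_1f)-A_2(uf)+\lambda A_1(uf)-\tfrac12\lambda^2uf.$$
Take adjoints in $L^2(dV)$. Since $A_1+A_1^*=\Delta-(\Delta\ell)$, integration by parts gives the integral formula with
$$\mathcal P=A_2+A_2^*+A_1^*A_1-(A_2^*1)+(\Delta\ell)\Delta-\tfrac12\Delta^2 .$$
Clearly $\mathcal P1=0$. By Lemma 1,
$$A_2+A_2^*+A_1^*A_1\equiv\tfrac12(A_1+A_1^*)^2+\tfrac12[A_1+A_1^*,A_1]+\tfrac12B:\nabla^2\equiv\tfrac12\Delta^2-(\Delta\ell)\Delta+S:\nabla^2 .$$
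Thus $\mathcal P\equiv S:\nabla^2$, and $\mathcal P$ has the stated form. ∎

### B.2. Choice of the eigenfunctions

Call an index $J$ *complete* if $\lambda_J<\lambda_{J+1}$.

**Lemma 3.** *For all large complete $J_1$, the space $\mathcal V=\operatorname{span}(u_0,\dots,u_{J_1})$ has the following properties.*

(a) *At every point, every 1-jet is realized by a function in $\mathcal V$ whose $C^2$ norm is at most $C$ times the norm of the jet.*

(b) *For every $x\in M$, there is $f_x\in\mathcal V$ with $\|f_x\|_{C^2}\le C$, $f_x(x)=0$ and $f_x\ge\frac12|\cdot-x|^2$.*

(c) *There is no smooth vector field $b$ for which $S:\nabla^2+b\cdot\nabla$ maps each eigenspace in $\mathcal V$ into itself.*

*Proof.* Eigenfunction expansions of smooth functions converge in $C^\infty$. Approximating the ambient coordinates gives (a).

For (b), first fix a space satisfying (a). Enlarge it so that every function $|\cdot-x|^2$ is approximated within $\eta$ in $C^2$, and correct the 1-jet at $x$ using (a). The remaining error is at most $C\eta|\cdot-x|^2$, with $C$ independent of $\eta$. Take $\eta$ small.

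For (c), the admissible fields $b$ form affine spaces that decrease with $J_1$. These spaces are finite-dimensional once (a) holds, since the functions $b\cdot\nabla u_j$ then determine $b$. If none of them were empty, they would stabilize, and a single operator $S:\nabla^2+b\cdot\nabla$ would preserve every eigenspace. That operator would commute with $\Delta$. The third-order symbol of the commutator is a nonzero multiple of $(\nabla_\xi S)(\xi,\xi)$, so $S$ would be Killing. ∎

Fix such a $J_1$. At no point $x$ do all $u_j$ with $j>J_1$ vanish, since otherwise $\delta_x$ would be a finite sum of eigenfunctions. By compactness, there is a complete $J>J_1$ such that
$$\sum_{J_1<j\le J}u_j^2\ge c\quad\text{on }M.\tag{8}$$
This sum does not depend on the choice of eigenbasis. We use this $J$ in Theorem 1.

Take any $\phi_j$ and $u_j$ as in Definition 1, and put $\delta=\max_{j\le J}\|\phi_j-u_j\|_\infty$.

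**Lemma 4.** *Let $s\le s_0$ and $\sigma=s+\bar\gamma+\delta$. Then*
$$1-\tau_j\le C\sigma\quad(j\le J_1),\qquad \|(I-T)f\|_\infty\le C\sigma\|f\|_{C^2},\qquad m^{-2/d}\le C\sigma .$$

*Proof.* All three bounds are trivial unless $\delta$ is small. In that case, (8) gives an index $i\in(J_1,J]$ with $\int\phi_i^2\,d\pi\ge c$. By (5) and (7),
$$(1-\tau_i)\int\phi_i^2\,d\pi=\int\operatorname{Var}_{\pi_y}(\phi_i)\,d\omega(y)\le C(s+\bar\gamma+\delta^2).$$
The first bound follows from the ordering of the eigenvalues. It implies $\|(I-T)u_j\|_\infty\le C\sigma$ for $j\le J_1$, so the second bound holds on $\mathcal V$.

We extend it by Korovkin's argument [10]. Given $f$ and $x$, let $\tilde f\in\mathcal V$ realize the 1-jet of $f$ at $x$, as in (a). Then $|f-\tilde f|\le C\|f\|_{C^2}f_x$. Positivity of $T$ gives
$$|Tf(x)-f(x)|\le|T\tilde f(x)-\tilde f(x)|+C\|f\|_{C^2}\,Tf_x(x)\le C\sigma\|f\|_{C^2}.$$

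Finally, let $m<\infty$. By comparing volumes, some $x\in M$ is at distance at least $cm^{-1/d}$ from every landmark. For each landmark $y$, (7) gives
$$\pi_y|\cdot-x|^2\ge\tfrac12|x-y|^2-C\sigma.$$
Averaging over $y$ and applying the second bound to $|\cdot-x|^2$ proves the third. ∎

### B.3. Completion of the proof

We claim that $\delta\ge cs$ whenever $s$ is small and $\bar\gamma\le s$. Given the claim, $s\le C(\delta+\bar\gamma)$ for all small $s$. Lemma 4 then yields $s+m^{-2/d}\le C(\delta+\bar\gamma)$, which is Theorem 1.

Suppose that the claim fails. Then there is a sequence of configurations with $\bar\gamma\le s\to0$ and $\delta/s\to0$. For $1\le j\le J_1$, write $\tau_j=e^{-s\lambda_j}+s\theta_j$. The $\theta_j$ are bounded by Lemma 4. Self-adjointness and Lemma 4 give
$$\int f\,(T-\tau_j)u_j\,d\pi=\int(u_j-\phi_j)(T-\tau_j)f\,d\pi=O(\delta s\|f\|_{C^2}).$$
Expand the left side by (5) and Lemma 2, and divide by $s$. With $\rho=s+\sum_j|\theta_j|$, we obtain
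$$\int\operatorname{div}(f\nabla u_j)\,d\omega=\int\big(s\mathcal R_{\lambda_j}(u_j,f)-\theta_ju_jf\big)\,d\omega+o(\rho)\|f\|_{C^{k_0}}.\tag{9}$$

Pass to a subsequence along which the $u_j$ converge in $C^\infty$, $\theta_j\to\theta_j^\infty$, and $\omega\to\omega_\infty$ weakly. We keep the notation $u_j$ for the limits. By Lemma 3(a), the tensor $\mathcal G=\sum_{j\le J_1}\nabla u_j\otimes\nabla u_j$ is invertible.

**Step 1: $\omega_\infty$ is uniform.** The limit of (9) is
$$\nabla u_j\cdot\nabla\omega_\infty=\theta_j^\infty u_j\,\omega_\infty$$
in the sense of distributions. Inverting $\mathcal G$ gives $\nabla\omega_\infty=X\omega_\infty$ for a smooth vector field $X$. Hence $\omega_\infty$ has a smooth density, by iteration in Sobolev spaces. This density vanishes nowhere, by uniqueness for linear ODEs along paths.

At a maximum point of $u_j$ we have $\nabla u_j=0$ and $u_j>0$. Therefore $\theta_j^\infty=0$ for every $j$, and $X=0$. So $\omega_\infty$ is the normalized volume measure $\bar V$.

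**Step 2: the next order.** For smooth $F$, the field $Y=\nabla\Delta^{-1}(F-\int F\,d\bar V)$ satisfies $\|Y\|_{C^{k_0}}\le C\|F\|_{C^{k_0}}$, by Schauder estimates. It can be written as $Y=\sum_j\langle\mathcal G^{-1}Y,\nabla u_j\rangle\nabla u_j$. Summing (9) over $j$ gives
$$\Big|\int F\,d(\omega-\bar V)\Big|=\Big|\int\operatorname{div}Y\,d\omega\Big|\le C\rho\|F\|_{C^{k_0}}.$$

Along a further subsequence, $(\omega-\bar V)/\rho$ therefore converges weak-* in the dual of $C^{k_0}$ to a distribution, which we write as $\varphi\bar V$. We may also assume that $s/\rho\to\bar s$ and $\theta_j/\rho\to\bar\theta_j$, so that $\bar s+\sum_j|\bar\theta_j|=1$. Divide (9) by $\rho$, and use Step 1 and Lemma 2:
$$-\nabla u_j\cdot\nabla\varphi=\bar s\,\mathcal Pu_j-\bar\theta_ju_j,\qquad1\le j\le J_1 .$$
Inverting $\mathcal G$ shows that $\nabla\varphi$ is smooth.

If $\bar s=0$, evaluation at the maximum of each $u_j$ gives $\bar\theta_j=0$, which contradicts the normalization. If $\bar s>0$, every $u_j$ with $j\le J_1$ is an eigenfunction of $\mathcal P+\bar s^{-1}\nabla\varphi\cdot\nabla$, which contradicts Lemma 3(c). This proves the claim and the theorem. ∎

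## Appendix C. Proofs of Theorem 2 and Proposition 1 – all-order design

Put $R=\log(1/s)$, so that $e^{-cR^2}=O(s^\infty)$. Let $\mathcal U$ be a small tubular neighborhood of $M$.

### C.1. The target kernel

**Lemma 5.** *Fix $a>0$. For small $s$, we have $0<\mathcal H_s\le Cs^{-d/2}$, and $\mathcal H_s=O(s^\infty)$ uniformly on $|x-x'|\ge hR$. In a fixed neighborhood of the diagonal, for every $L$,*
$$\mathcal H_s=s^{-d/2}e^{-\Phi/s}\sum_{i\le L}s^i\alpha_i+O(s^{L+1-d/2}).$$
*The functions $\Phi$ and $\alpha_i$ are smooth and symmetric, $\alpha_0>0$, and*
$$\Phi=\tfrac14r^2-\tfrac a{32}r^4+O(r^6).$$

*Proof.* Let $\Theta$ be a Gamma variable with mean $1$ and shape $k=1/(as)$. Then $\mathbb Ee^{-s\Theta\lambda}=g_s(\lambda)$, so $\mathcal H_s=\mathbb EH_{s\Theta}$.

The event $\Theta\notin[\frac12,2]$ has probability $O(e^{-c/s})$, and $\mathbb E\Theta^{-d}$ is bounded. By Cauchy–Schwarz, this event contributes $O(s^\infty)$. The first two claims now follow from Appendix A.

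The density of $\Theta$ is
$$\frac{k^ke^{-k}}{\Gamma(k)}\,\theta^{-1}e^{-k(\theta-1-\log\theta)}.$$
Insert (4) and Stirling's series, and apply Laplace's method on $[\frac12,2]$ with the phase
$$\frac{r^2}{4\theta}+\frac{\theta-1-\log\theta}{a}.$$
For small $r$, its only critical point is a nondegenerate minimum and solves $\theta^2-\theta=ar^2/4$. Thus $\theta=1+ar^2/4+O(r^4)$, and the minimum value $\Phi$ has the stated expansion. ∎

### C.2. Symmetric functions as functions of the midpoint

For $(x,x')$ near the diagonal, write $\bar x=z+\eta$ with $z\in M$ and $\eta\in N_zM$. Let $v$ be the projection of $x-x'$ to $T_zM$. By the inverse function theorem, $(z,v)$ are smooth coordinates near the diagonal. Exchanging $x$ and $x'$ sends $v$ to $-v$.

Since $\bar x-z$ is normal, the tangential components of $x-z$ and $x'-z$ are $\pm v/2$. Writing $M$ as a graph over $T_zM$ gives
$$\eta=\tfrac18\mathrm{II}_z(v,v)+O(|v|^4).$$
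If $M$ is free, the map $\Lambda_z=8(\mathrm{II}_z^*\mathrm{II}_z)^{-1}\mathrm{II}_z^*$ is smooth in $z$, and
$$\Lambda_z\eta=v\otimes v+O(|v|^4).\tag{10}$$

The next lemma is a finite-order analogue of Whitney's theorem on even functions [18].

**Lemma 6.** *Let $M$ be free, and let $f$ be smooth and symmetric near the diagonal. Suppose that $f=f_z[v\otimes v]+O(|v|^{2k+2})$, where $f_z$ is a homogeneous polynomial of degree $k\ge0$ on $\operatorname{Sym}^2T_zM$, smooth in $z$. For every $L$, there is $\tilde f\in C^\infty(\mathcal U)$ with*
$$f(x,x')=\tilde f(\bar x)+O(|x-x'|^L),\qquad \tilde f(z+\eta)=f_z[\Lambda_z\eta]+O(|\eta|^{k+1}).$$

*Proof.* By (10), the difference $f-f_z[\Lambda_z\eta]$ is $O(|v|^{2k+2})$. It is also smooth and even in $v$. Its Taylor term of degree $2k+2$ is given by a smooth symmetric tensor. Pairing the indices of this tensor expresses that term as a homogeneous polynomial of degree $k+1$ in $v\otimes v$. Repeat the subtraction finitely many times, and let $\tilde f$ be the sum of the subtracted terms. ∎

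Every smooth symmetric $f$ satisfies the hypothesis with $k=0$.

### C.3. Proof of Theorem 2

We first construct a design with error $O(s^N)$ for a fixed $N$. All expansions are taken to a sufficiently large order $L=L(N,d)$.

**Step 1: a convex exponent.** The function $|x-x'|^2-r^2$ is smooth, symmetric and $O(|v|^4)$. By Lemma 5,
$$\tfrac14|x-x'|^2-\Phi=Q_z[v\otimes v]+\tfrac a{32}|v\otimes v|^2+O(|v|^6),$$
where $Q_z$ is a smooth family of quadratic forms that does not depend on $a$ or $p$. Choose $a_0$ so that $Q_z+\frac{a_0}{32}|\cdot|^2$ is nonnegative on all of $\operatorname{Sym}^2T_zM$ for every $z$.

For $a\ge a_0$, Lemma 6 with $k=2$ represents the left side as $\psi(\bar x)+O(|x-x'|^L)$, where
$$\psi=0,\qquad\nabla\psi=0,\qquad\nabla^2\psi\ge0\qquad\text{on }M.\tag{11}$$
These are ambient derivatives.

Apply Lemma 6 also to the functions $\alpha_i/(p(x)p(x'))$. For $|x-x'|\le hR$, we obtain
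$$\frac{\mathcal H_s(x,x')}{p(x)p(x')}=s^{-d/2}e^{-|x-x'|^2/4s}\,e^{\psi(\bar x)/s}F(\bar x,s)+O(s^N).\tag{12}$$
Here $F$ is smooth up to $s=0$, and $F(\cdot,0)>0$ on $M$. In this region $\operatorname{dist}(\bar x,M)\le CsR^2$, so $\psi(\bar x)/s=O(sR^4)$.

**Step 2: localization.** From now on, $z\in M$ is an integration variable and $\zeta=(\bar x-z)/h$. Laplace's method gives
$$s^{-d/2}\int_Me^{-|\zeta|^2/2}\,dV(z)=e^{-\operatorname{dist}(\bar x,M)^2/2s}\big(Z(\bar x,s)+O(s^{L+1})\big),$$
where $Z$ is smooth and positive for small $s\ge0$. Put
$$\chi=\psi+\tfrac12\operatorname{dist}(\cdot,M)^2,\qquad\tilde F=F/Z.$$
Then $\chi$ also satisfies (11). For $|x-x'|\le hR$, we have $\chi(\bar x)/s=O(sR^4)$, and the right side of (12) equals
$$s^{-d}e^{-|x-x'|^2/4s}\int_{\{z:\,|\zeta|\le R\}}e^{-|\zeta|^2/2}\,e^{\chi(\bar x)/s}\tilde F(\bar x,s)\,dV(z)+O(s^N).$$

For $|\zeta|\le R$, Taylor expansion in $h$ gives
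$$e^{\chi(z+h\zeta)/h^2}\tilde F(z+h\zeta,h^2)=e^{\frac12\nabla^2\chi(z)[\zeta,\zeta]}\big(P_z(\zeta)+O(h^{L+1}R^{3L+3})\big).$$
Here $P_z=\sum_{i\le L}h^iP_{z,i}$, the $P_{z,i}$ are polynomials with coefficients smooth in $z$, and $P_{z,0}=\tilde F(z,0)>0$. The exponential on the right is bounded in our region, because its exponent is $\chi(\bar x)/s+O(hR^3)$.

Set $\Sigma_z=I+\nabla^2\chi(z)$. By (11), $\Sigma_z\ge I$, and $\Sigma_z$ fixes every vector in $T_zM$. Using (3), we conclude that for $|x-x'|\le hR$,
$$\frac{\mathcal H_s(x,x')}{p(x)p(x')}=s^{-d}\int_{\{z:\,|\zeta|\le R\}}K(x,z)K(x',z)\,e^{\frac12\langle\Sigma_z\zeta,\zeta\rangle}P_z(\zeta)\,dV(z)+O(s^N).\tag{13}$$

**Step 3: a positive design.** Let $\mathcal N_z$ be the density of $N(0,\Sigma_z)$ on $\mathbb R^D$. Define the polynomial $P_z^\sharp$ by $P_z(-\nabla)\mathcal N_z=P_z^\sharp\mathcal N_z$. Integration by parts gives
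$$\int e^{\langle\xi,\zeta\rangle}P_z^\sharp(\xi)\mathcal N_z(\xi)\,d\xi=e^{\frac12\langle\Sigma_z\zeta,\zeta\rangle}P_z(\zeta).\tag{14}$$

Let $C_1=4\max_z\|\Sigma_z\|$. On $|\xi|\le C_1R$ we have $P_z^\sharp=\tilde F(z,0)+O(hR^{3L})$. So $P_z^\sharp$ is positive and bounded there when $s$ is small. Let $\tilde\nu$ be the image of the positive measure
$$s^{-d}e^{|\xi|^2/4}P_z^\sharp(\xi)\,\mathcal N_z(\xi)\,\mathbf 1_{\{|\xi|\le C_1R\}}\,d\xi\,dV(z)$$
under the map $(z,\xi)\mapsto z+h\xi/2$. By (3),
$$k_{\tilde\nu}(x,x')=s^{-d}\int_MK(x,z)K(x',z)\int_{|\xi|\le C_1R}e^{\langle\xi,\zeta\rangle}P_z^\sharp(\xi)\,\mathcal N_z(\xi)\,d\xi\,dV(z).\tag{15}$$

We compare (15) with (13) in two regions.

First suppose that $|x-x'|\le hR$ and $|\zeta|\le R$. For $|\xi|>C_1R$ we have $e^{\langle\xi,\zeta\rangle}\mathcal N_z(\xi)\le Ce^{-|\xi|^2/C_1}$. The inner integral in (15) therefore equals (14) up to $O(s^\infty)$.

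For all other triples $(x,x',z)$,
$$\varrho^2:=\frac{|x-z|^2+|x'-z|^2}{2s}=|\zeta|^2+\frac{|x-x'|^2}{4s}\ge\frac{R^2}4 .$$
Split $\zeta=\zeta^\top+\zeta^\perp$ into tangential and normal parts at $z$. The global bound $|(x-z)^\perp|\le C|x-z|^2$ on $M$ gives $|\zeta^\perp|\le Ch\varrho^2$. Since $\Sigma_z\zeta^\top=\zeta^\top$, the integrand of the outer integral in (15) is at most
$$C\exp\big(-\varrho^2+\tfrac12|\zeta^\top|^2+ChR\varrho^2\big)\le Ce^{-\varrho^2/4}=O(s^\infty).$$

Together with (13) and the off-diagonal bound in Lemma 5, this proves, uniformly on $M\times M$,
$$p(x)\,k_{\tilde\nu}(x,x')\,p(x')=\mathcal H_s(x,x')+O(s^N).$$

**Step 4: finitely many landmarks.** The measure $\tilde\nu$ has mass at most $e^{CR^2}$ and is supported within $ChR$ of $M$. Partition $\mathbb R^D$ into cubes of side $h$. The support meets $O(h^{-d}R^{D-d})$ of them. On each cube, apply Tchakaloff's theorem with degree $L'=\lceil R^2\rceil$. This produces a design $\nu$ with $O(h^{-d}R^{3D-d})$ landmarks, all in $\operatorname{supp}\tilde\nu$.

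The $k$th derivative of $e^{-|y|^2}$ in any unit direction is at most $2^k\sqrt{k!}$ in absolute value. This follows from $e^{-t^2}=\mathbb Ee^{i\sqrt2tG}$, with $G$ standard normal. Hence, on each cube and uniformly in $\bar x$, the function $y\mapsto e^{-|\bar x-y|^2/s}$ is within $C^{L'}/\sqrt{L'!}$ of a polynomial of degree less than $L'$. By (3),
$$|k_\nu-k_{\tilde\nu}|\le2e^{CR^2}\,\frac{C^{L'}}{\sqrt{L'!}}=O(s^\infty).$$

**Step 5: all orders at once.** For each $N$, we have found $\epsilon_N>0$ such that every $\epsilon\le\epsilon_N$ admits a design satisfying items 1 and 2 with error at most $\epsilon^{N-1}$. We may take $\epsilon_N$ strictly decreasing to $0$. Using the $N$th design on $(\epsilon_{N+1},\epsilon_N]$ proves (2).

The transition density is the left side of (2) divided by its integral in $x'$. Since $\int\mathcal H_s(x,x')\,dV(x')=1$ and $\mathcal H_s\le Cs^{-d/2}$, the last assertion of the theorem follows. ∎

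### C.4. Proof of Proposition 1

Choose $z\in M$ and a nonzero $E\in\operatorname{Sym}^2T_zM$ with $\mathrm{II}_z(E)=0$. Choose densities $p$ and $\tilde p$ with $E:\nabla^2\log(p/\tilde p)(z)\ne0$. Suppose that both admit designs as in the statement, with transition densities $t$ and $\tilde t$.

By (3), the function $f=\log(t/\tilde t)$ has the form
$$f(x,x')=\Upsilon(x+x')+\log(p/\tilde p)(x')+f_0(x),$$
with $\Upsilon$ smooth on $\mathbb R^D$. Apply $E:(\nabla_{x'}^2-\nabla_x\nabla_{x'})$ at $(z,z)$. The first term contributes $d\Upsilon(\mathrm{II}_z(E))=0$, and the last contributes nothing. Thus
$$E:(\nabla_{x'}^2-\nabla_x\nabla_{x'})f(z,z)=E:\nabla^2\log(p/\tilde p)(z).\tag{16}$$
The right side is nonzero and does not depend on $s$.

Since the landmarks are bounded, derivatives of $K(\cdot,y)$ of order $k$ are at most $Cs^{-k}K(\cdot,y)$. So the third derivatives of $f$ are $O(s^{-3})$. On the ball of radius $s^4$ about $(z,z)$, Lemma 5 gives $\mathcal H_s\ge1$, and hence $f=O(s^9)$. Taylor's formula in normal coordinates bounds the second derivatives of $f$ at $(z,z)$ by
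$$C(s^9s^{-8}+s^4s^{-3})=O(s).$$
This contradicts (16), so one of $p$ and $\tilde p$ has the stated property. ∎

## Appendix D. Proof of Theorem 3 – spectral convergence

Call a quantity *negligible* if it is bounded by $O(s^\infty)+Cs^{-\kappa'}\gamma(\mu)$, where $\kappa'$ depends only on $d$. Only finitely many exponents $\kappa'$ occur below, and we take $\kappa$ to exceed all of them by $2$. When $\gamma(\mu)\le\epsilon^\kappa$, every negligible quantity below is then $O(s^2)$.

**Reduction to a matrix.** Write $\nu_\epsilon=\sum_kw_k\delta_{y_k}$ and $\mathbf k_x=(\sqrt{w_k}\,K(x,y_k))_k\in\mathbb R^m$. By (2) and Lemma 5,
$$|\mathbf k_x|^2=k_{\nu_\epsilon}(x,x)\le Cs^{-d/2}.$$
Derivatives of $K(\cdot,y_k)$ of order at most $d$ are bounded by $Cs^{-d}K(\cdot,y_k)$. So the map $x\mapsto\mathbf k_x$ has $C^d$ norm at most $Cs^{-5d/4}$. By (2) and the definition of $\gamma$, the difference $\deg-1/p$ is uniformly negligible.

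Define
$$\mathsf M=\int\frac{\mathbf k_x\mathbf k_x^\top}{\deg(x)}\,d\mu(x),\qquad \mathsf A:\mathbb R^m\to L^2(dV),\quad(\mathsf Av)(x)=p(x)\langle\mathbf k_x,v\rangle .$$
The operator $T$ is the composition of $f\mapsto\int\mathbf k_xf(x)\,d\mu(x)$ with $v\mapsto\langle\mathbf k_\cdot,v\rangle/\deg$. The opposite composition is $\mathsf M$. Hence $T$ and $\mathsf M$ have the same nonzero eigenvalues.

For a unit vector $v$, consider $v^\top\mathsf Mv$. Replace $1/\deg$ by $p$, and then $\mu$ by $p\,dV$. Both changes are negligible, so $\|\mathsf M-\mathsf A^*\mathsf A\|$ is negligible.

**Eigenvalues.** By (2), the kernel of $\mathsf A\mathsf A^*$ is $\mathcal H_s+O(s^\infty)$. Weyl's inequality shows that $\tau_j-g_s(\lambda_j)$ is negligible for every $j$. On bounded intervals, $g_s'=-s(1+o(1))$. Thus $\hat\lambda_j-\lambda_j$ is negligible and $\tau_j\ge1/2$ for $j\le J$.

**Eigenfunctions.** Let $v_j$ be orthonormal eigenvectors of $\mathsf M$ for $\tau_j$, and set
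$$\phi_j=\frac{\langle\mathbf k_\cdot,v_j\rangle}{\sqrt{\tau_j}\,\deg},\qquad\tilde\phi_j=\frac{\mathsf Av_j}{\sqrt{\tau_j}} .$$
Then $T\phi_j=\tau_j\phi_j$ and $\int\phi_j^2\deg\,d\mu=1$. Both $\|\phi_j-\tilde\phi_j\|_\infty$ and $\langle\tilde\phi_i,\tilde\phi_j\rangle_{L^2(dV)}-\delta_{ij}$ are negligible. The identity
$$\mathsf A\mathsf A^*\tilde\phi_j-\tau_j\tilde\phi_j=\tau_j^{-1/2}\mathsf A(\mathsf A^*\mathsf A-\mathsf M)v_j$$
shows that $e_j=(\mathcal H_s-g_s(\lambda_j))\tilde\phi_j$ is negligible in $L^\infty$.

Let $r_j$ be the component of $\tilde\phi_j$ orthogonal to the $\lambda_j$-eigenspace of $-\Delta$. Then $(\mathcal H_s-g_s(\lambda_j))r_j=e_j$. The rest of the spectrum of $\mathcal H_s$ is at distance at least $cs$ from $g_s(\lambda_j)$, so $\|r_j\|_2$ is negligible. Moreover,
$$g_s(\lambda_j)\|r_j\|_\infty\le\|\mathcal H_sr_j\|_\infty+\|e_j\|_\infty\le Cs^{-d/2}\|r_j\|_2+\|e_j\|_\infty,$$
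so $\|r_j\|_\infty$ is negligible as well.

The functions $\tilde\phi_j-r_j$, $j\le J$, are exact eigenfunctions of $\Delta$ and are orthonormal up to negligible errors. Gram–Schmidt within each eigenspace changes them negligibly in $L^\infty$, since these spaces are fixed and finite-dimensional. The resulting orthonormal eigenfunctions $u_j$ make $\|\phi_j-u_j\|_\infty$ negligible, which proves the theorem. ∎
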